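# Limits of Concave Learners for Rankboost

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankboost can be regularized by combining monotonic concave weak learners with positive weights. We ask how much ranking loss this can force, with unlimited iterations, on data that some monotonic concave function ranks perfectly. For two or more rankers and any class of such learners that is closed under shifts of the ranks, we prove a dichotomy: the worst-case loss is either 0 or at least 1/2. A condition on individual learners decides which case holds. For the minimum weighted group ranks (MWGR) learner on $n$ rankers, with ties counted as errors, the worst-case loss is exactly $1-1/n$. This is also the guarantee of the best single ranker, and it is attained with ranks of at most 6. For $n\ge4$ complete rankings of $N\ge22$ classes, we construct a recognition problem in which a monotonic concave function always ranks the correct class first, while every positive combination of MWGR learners gives it average rank $N-O(N/n)$.

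**Keywords:** rankboost, ranking, concavity, regularization, lower bounds

## 1. Combining Ranks

In a rank combination problem, several rankers order the same instances and a combiner produces one order from theirs. The rankers may be search engines that order documents, or recognition systems that order a gallery of faces. The combiner sees an instance only through the ranks it received.

A learned combiner is usually restricted by prior beliefs about ranks. One belief is that a better rank should never hurt an instance, which makes the ranking function monotonic (Freund et al., 2003). Another is that a gap near the top of a list expresses more confidence than the same gap further down. Melnik, Vardi and Zhang (2007) formalized this as three-point *consistency in preference and confidence*, and characterized it by monotonicity and concavity. They enforce these properties in rankboost by using monotonic concave weak learners with positive weights.

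This guarantees that every function produced by boosting respects the belief. It leaves open whether every ranking that respects the belief can be produced, even approximately.

## 2. Rankboost with Concave Learners

There are $n\ge2$ rankers. A *rank vector* is a vector $y=(y_1,\dots,y_n)$ of positive integers. Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $e_j$ is the $j$-th unit vector. Ranking functions are real functions on $[1,\infty)^n$, and smaller values are better. *Monotonic* means nondecreasing in each component.

A *sample* is a finitely supported probability distribution $D$ on pairs $(y,z)$ of rank vectors, where $y$ should be ranked better than $z$. The ranking loss of rankboost is
$$L_D(H)=\sum_{(y,z)}D(y,z)\,I[H(y)\ge H(z)].$$
We call $D$ *consistent* if $L_D(G)=0$ for some monotonic concave $G$.

Let $\mathcal F$ be a class of monotonic concave learners. An *ensemble* is a function
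$$H=\sum_{t=1}^T w_th_t,\qquad h_t\in\mathcal F,\quad w_t\ge0,$$
with $T$ arbitrary. The *worst-case loss* of the class is
$$\Lambda(\mathcal F)=\sup_{D\text{ consistent}}\ \inf_{H\text{ ensemble}}L_D(H).$$
A lower bound on $\Lambda$ holds regardless of the number of iterations, the choice of positive weights, or the method used to train the learners.

The MWGR learners of Melnik et al. (2007) are
$$h(y)=\min\{\gamma_1y_1,\dots,\gamma_ny_n,1\},\qquad\gamma_j>0.\tag{1}$$

There is a simple baseline. Every pair in a consistent sample has $y_j<z_j$ for some $j$, so some single ranker has loss at most $1-1/n$. Consequently,
$$\Lambda(\mathcal F)\le1-1/n\tag{2}$$
for every class that can reproduce the order of each ranker on any bounded range of ranks. MWGR does so on ranks up to $N$ by taking $\gamma_j=1/N$ and all other coefficients equal to 1.

## 3. Rankboost, the Weak Learner and Expressiveness

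When weights of both signs are allowed, the ability of ensembles to fit finite data is a question of linear span. Alon et al. (2023) give such a characterization for classification. Positive weights and a concave target lead to a different question, whose closest antecedents are in utility theory.

Concave functions representing finitely many preferences were constructed by Afriat (1967) and by Richter and Wong (2004); see also Kannai (2005). On a continuum, de Finetti (1949) and Fenchel (1953) found that a convex preference need not have a concave representation. A standard example has level sets that are hyperplanes turning about a common axis (see Kannai, 1977). Our general lower bound uses a finite version of this example.

MWGR ensembles are supermodular as well as concave. Supermodularity alone places no restriction on a strictly monotonic order of a finite lattice (Chambers and Echenique, 2009). Together with concavity it implies normal demand (Chipman, 1977; Quah, 2007), which concavity alone does not. One therefore expects MWGR ensembles to miss some concave orders. These results do not quantify the ranking loss, and they do not apply to concave learners in general.

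In this paper we characterize the shift-closed classes of monotonic concave learners that fit every consistent sample. We show that all other such classes have worst-case loss at least 1/2 (Theorem 1). This does not follow from the usual equivalence of weak and strong learning (Schapire, 1990), since a majority vote of concave rankings need not be a concave ranking. Indeed, Appendix A shows that the statement fails without shifts. We then show that MWGR attains equality in Eq. 2 (Theorem 2). Finally, we prove a similar bound for recognition problems with complete rankings (Theorem 3).

## 4. A Dichotomy for Concave Learners

### 4.1 Editor Example

An editor has two referees who rank submissions. She prefers ranks $(5,2)$ to $(6,1)$, and she prefers $(5,5)$ to $(4,6)$. Her rule is to rely mainly on the score $3y_1+2y_2$, to regard all scores of 20 or more as equally weak, and to let the second referee decide among weak submissions. The monotonic concave function
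$$G(y)=2\min\{3y_1+2y_2,\,20\}+y_2$$
expresses this rule. Its values on the four submissions are 40, 41, 45 and 46.

No MWGR ensemble makes both decisions. As Section 5 shows, a learner that supports either decision opposes the other at least as strongly. The editor's first term does something that such learners cannot do: it distinguishes $(5,2)$ from the other three submissions while treating those three alike. We show that this ability, in an approximate form, is what a class of learners needs.

### 4.2 Isolation and Shifts

**Definition 1. Isolation:** *A cut $(p,Z,q)$ consists of a rank vector $p$, a finite nonempty set $Z$ of rank vectors, and a rank vector $q$ that is an upper bound of $Z\cup\{p\}$, such that some $\alpha\ge0$ satisfies $\alpha\cdot p<\alpha\cdot z$ for all $z\in Z$. A class $\mathcal F$ is isolating if, for every cut and every $K>0$, some $h\in\mathcal F$ satisfies*
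$$h(q)-h(p)>K\sum_{z\in Z}\bigl(h(q)-h(z)\bigr).\tag{3}$$

All differences in Eq. 3 are nonnegative. The condition says that $h$ is nearly constant on $Z$, compared with the advantage it gives to $p$.

**Definition 2. Closure under shifts:** *A class $\mathcal F$ is shift-closed if, for every $h\in\mathcal F$ and every nonnegative integer vector $a$, the function $h(y+a)$ has the form $c\,h'(y)+c'$ with $h'\in\mathcal F$, $c\ge0$ and $c'\in\mathbb R$.*

A shift is the effect of inserting $a_j$ unrelated instances at the head of list $j$.

To verify that samples are consistent we use the familiar representation of a lexicographic rule by geometric weights.

**Lemma 1:** *Let $h_1,\dots,h_M$ be functions. Suppose that each pair $(y,z)$ in a finite set has an index $k$ such that $h_k(y)<h_k(z)$ and $h_l(y)\le h_l(z)$ for all $l<k$. Then $\sum_k\delta^kh_k$ ranks all these pairs correctly for sufficiently small $\delta>0$.*

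**Proof:** The value at $z$ exceeds the value at $y$ by at least $\delta^k(h_k(z)-h_k(y))-O(\delta^{k+1})$. ∎

### 4.3 Isolation Is Necessary and Sufficient

**Theorem 1:** *Let $n\ge2$, and let $\mathcal F$ be a shift-closed class of monotonic concave learners. If $\mathcal F$ is not isolating, then for every $\varepsilon>0$ there is a consistent sample on which every ensemble has loss at least $1/2-\varepsilon$. If $\mathcal F$ is isolating, then every consistent sample has an ensemble with zero loss.*

The hard sample lies near many hyperplanes that turn about a common axis. An ensemble that does better than chance must align its gradients with many of these hyperplanes. Concavity then makes its slope decrease geometrically from one to the next, which forces it to isolate.

**Proof of Necessity:** Assume that $\mathcal F$ is not isolating, and fix a cut and a $K>0$ for which no learner satisfies Eq. 3. By shift closure and linearity, every ensemble $H$ and every nonnegative integer vector $a$ satisfy
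$$H(q+a)-H(p+a)\le K\sum_{z\in Z}\bigl(H(q+a)-H(z+a)\bigr).\tag{4}$$
Perturb and rescale the vector $\alpha$ of the cut so that its components are positive, $\alpha_1/\alpha_2$ is irrational, and $\alpha\cdot(z-p)\ge4$ on $Z$. Put $B=\alpha\cdot(q-p)\ge4$.

We may assume $\varepsilon<1/2$. Choose positive integers $m$, $J$ and $M$, in this order, with
$$m\ge\frac{2n}{\varepsilon},\qquad K|Z|B\Bigl(1-\frac1{2m}\Bigr)^J<1,\qquad \varepsilon M\ge(J+1)\binom mn.\tag{5}$$
A parameter $\eta>0$ will be taken sufficiently small. Constants in $O(\cdot)$ may depend on all the choices above, but not on $\eta$ or $H$.

**Step 1: Coordinates.** For $R>0$ and $o\in\mathbb R^n$, introduce affine coordinates $(u,v)\in\mathbb R^{n-1}\times\mathbb R$ by
$$u_j=\frac{(y_j-o_j)-(y_n-o_n)}R,\qquad v=\alpha\cdot(y-o).$$
Increasing $v$ with $u$ fixed moves $y$ in the direction $\mathbf 1$. Write $\varphi_s=v-su_1$. Given $\eta$, take $R$ so large that the following hold.

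- (i) Every point has an integer vector $y$ within distance $\eta^2$ in each of the new coordinates.
- (ii) The $u$ coordinates of any two points of $Z\cup\{p,q\}$ differ by at most $\eta$.
- (iii) The function $\varphi_s$ is monotonic in $y$ for all $0\le s\le1$.

Properties (ii) and (iii) are immediate for large $R$. For (i), the set $\alpha\cdot\mathbb Z^n$ is dense in $\mathbb R$. Hence there is a finite set $P\subset\mathbb Z^n$ such that $\alpha\cdot P$ approximates every number in $[0,\alpha\cdot\mathbf 1]$ within $\eta^2$. Rounding a point down and adding a suitable member of $P$ changes $v$ by at most $\eta^2$. It moves the point a bounded distance, so the change in $u$ is also at most $\eta^2$ for large $R$.

These properties do not depend on $o$. Choose $o$ so that the box
$$E=\{\|u\|_\infty\le m^n,\ |v|\le B\}$$
lies in $\{y\ge p+\mathbf 1\}$. All points used below lie in $E$.

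**Step 2: The sample.** Let $c_i=(i,i^2,\dots,i^{n-1})$ for $1\le i\le m$. By the Vandermonde determinant, any $n-1$ of these vectors are linearly independent and any $n$ are affinely independent. Call the numbers $s=l/(mM)$, $1\le l\le M$, *levels*.

For each level $s$ and all $1\le i,k\le m$, use (i) to choose rank vectors within $\eta^2$ of the following points:
$$y_{s,i}\approx(c_i,\ si),\qquad z^\pm_{s,i,k}\approx\Bigl(c_i\pm\frac{c_k}{2m},\ \ s\Bigl(i\pm\frac k{2m}\Bigr)+\eta\Bigr).$$
We call $y_{s,i}$ an *anchor*. Note that
$$\varphi_s(y_{s,i})=O(\eta^2),\qquad \varphi_s(z^\pm_{s,i,k})=\eta+O(\eta^2).$$
Let $D$ choose $s,i,k$ and the sign uniformly, and return the pair $(y_{s,i},z^\pm_{s,i,k})$.

For small $\eta$, every sample point has $u_1>0$, and the ratio $f=v/u_1$ lies in $(0,1)$ there. Every pair $(y,z)$ satisfies
$$f(z)-f(y)\ge\frac{\eta}{m+1}-O(\eta^2)>0.$$
List the functions $\min\{\varphi_\sigma,0\}$ in increasing order of $\sigma$, where $\sigma$ runs over the values of $f$ on the sample. They are concave, and monotonic by (iii). Those with $\sigma\le f(z)$ vanish at $z$ and are nonpositive at $y$. The one with $\sigma=f(z)$ is negative at $y$. By Lemma 1, $D$ is consistent.

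**Step 3: Counting.** Suppose that an ensemble $H$ has $L_D(H)<1/2-\varepsilon$. Say that $(s,i,k)$ *passes* if $H$ ranks both of its pairs correctly. More than a fraction $2\varepsilon$ of the triples pass.

Call an anchor *good* if at least $n-1$ of its triples pass. Call a level *good* if at least $n$ of its anchors are good. The fraction of good anchors exceeds $2\varepsilon-n/m$, so the fraction of good levels exceeds $2\varepsilon-2n/m\ge\varepsilon$. By Eq. 5 and the pigeonhole principle, there are levels $s_0<\dots<s_J$ and a set $I$ of $n$ indices such that $y_{s_l,i}$ is good for all $l$ and all $i\in I$.

**Step 4: Gradients at good anchors.** Anchors are interior points of the domain, so $H$ has a supergradient at each. At a good anchor $y^*=y_{s,i}$, write the supporting inequality as
$$H(y)\le H(y^*)+\lambda\bigl(\varphi_s(y)-\varphi_s(y^*)\bigr)+\xi\cdot\bigl(u(y)-u(y^*)\bigr),$$
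with $\lambda\in\mathbb R$ and $\xi\in\mathbb R^{n-1}$. For each passing $k$ and both signs, this gives
$$0<\lambda\bigl(\eta+O(\eta^2)\bigr)\pm\frac{\xi\cdot c_k}{2m}+O(\eta^2)\|\xi\|.$$
The passing vectors $c_k$ span $\mathbb R^{n-1}$. We can therefore choose $k$ and the sign so that the middle term is at most $-\kappa\|\xi\|$, where $\kappa>0$ depends only on $n$ and $m$. For small $\eta$ it follows that $\lambda>0$ and $\|\xi\|\le4\eta\lambda/\kappa$. Thus
$$H(y)\le H(y^*)+\lambda\bigl(\varphi_s(y)+O(\eta)\bigr)\qquad(y\in E).\tag{6}$$

Among the anchors $y_{s_l,i}$ with $i\in I$, let $A_l$ be the smallest value of $H$ and let $\lambda_l$ be the largest value of $\lambda$. Eq. 6 at an anchor attaining $A_l$ shows that $H\le A_l+O(\eta)\lambda_l$ at all $n$ of them. Eq. 6 at an anchor attaining $\lambda_l$ then gives
$$H(y)\le A_l+\lambda_l\bigl(\varphi_{s_l}(y)+O(\eta)\bigr)\qquad(y\in E).\tag{7}$$

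**Step 5: The slopes decrease geometrically.** Fix $i<i'$ in $I$, and let $\delta=s_{l+1}-s_l\ge1/(mM)$. Apply Eq. 7 with index $l+1$ to the point $y_{s_l,i'}$, and with index $l$ to the point $y_{s_{l+1},i}$. This yields
$$\lambda_{l+1}\bigl(\delta i'-O(\eta)\bigr)\le A_{l+1}-A_l\le\lambda_l\bigl(\delta i+O(\eta)\bigr).$$
Since $i/i'\le1-1/m$, for small $\eta$ we obtain
$$A_0\le A_J,\qquad\lambda_J\le\Bigl(1-\frac1{2m}\Bigr)^J\lambda_0.\tag{8}$$

**Step 6: Placing the cut.** Let $\bar c$ be the barycenter of the simplex with vertices $c_i$, $i\in I$. Choose a rank vector within $\eta^2$ of $(\bar c,-2)$ and write it as $p+a$. It lies in $E$, so $a$ is a nonnegative integer vector.

Let $z\in Z$. By (ii), $u(z+a)=\bar c+O(\eta)$. Since $\bar c$ is interior to the simplex, for small $\eta$ some convex combination $y^\circ$ of the anchors $y_{s_J,i}$, $i\in I$, has $u(y^\circ)=u(z+a)$. Also,
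$$v(y^\circ)\le1+\eta^2<2-\eta^2\le v(z+a).$$
Hence $z+a\ge y^\circ$, and monotonicity and concavity give
$$H(q+a)\ge H(z+a)\ge H(y^\circ)\ge A_J.$$
At $p+a$ and $q+a$ we have $u_1>0$, so $\varphi_s\le v$ for every level $s$. Their $v$ coordinates are within $\eta^2$ of $-2$ and $B-2$. For small $\eta$, Eq. 7 therefore gives
$$H(p+a)\le A_0-\lambda_0,\qquad H(q+a)\le A_J+B\lambda_J.$$
The left side of Eq. 4 is now at least $\lambda_0>0$, and its right side is at most $K|Z|B\lambda_J$. This contradicts Eqs. 5 and 8.

None of the requirements on $\eta$ depended on $H$. Thus one sample $D$ gives $L_D(H)\ge1/2-\varepsilon$ for every ensemble.

**Proof of Sufficiency:** Assume that $\mathcal F$ is isolating and that a monotonic concave $G$ has zero loss on $D$. Partition the sample points into sets $S_1,\dots,S_M$ of equal $G$ value, in increasing order of that value. Let $q$ be a rank vector that bounds all the points from above.

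We construct ensembles $H_M,\dots,H_1$ such that $H_k$ ranks $S_l$ strictly ahead of $S_{l'}$ whenever $k\le l<l'$. Start with $H_M=0$.

Given $H_{k+1}$, put $Z=\bigcup_{l>k}S_l$ and let $p\in S_k$. By concavity and monotonicity, $G>G(p)$ on the polyhedron $\operatorname{conv}(Z)+\mathbb R^n_+$. A hyperplane strictly separates $p$ from this polyhedron, and its normal is nonnegative. So $(p,Z,q)$ is a cut.

For each $p\in S_k$, take a learner satisfying Eq. 3 and divide it by $h(q)-h(p)>0$. The sum $g$ of these functions is an ensemble with
$$g(q)-g\ge1\ \text{ on }S_k,\qquad0\le g(q)-g\le|S_k|/K\ \text{ on }Z.$$
Set $H_k=H_{k+1}+Cg$, where $C$ exceeds the difference between any two values of $H_{k+1}$ on the sample. For large $K$, this puts $S_k$ strictly ahead of $Z$ and preserves all strict comparisons within $Z$. The ensemble $H_1$ has zero loss. ∎

For two rankers, Theorem 1 and Eq. 2 determine the loss exactly. A shift-closed class of monotonic concave learners that can reproduce both rankers has $\Lambda=0$ or $\Lambda=1/2$.

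### 4.4 Applying the Criterion

**Corollary 1:** *Let $n\ge2$.*

*(a) Suppose each learner is a minimum of finitely many monotonic concave functions, each of which ignores at least one ranker. Then $\Lambda\ge1/2$.*

*(b) Let $W$ be a nonempty subset of the probability simplex. Let the learners be all finite minima of affine functions $c\,\alpha\cdot y+c'$ with $\alpha\in W$ and $c\ge0$. Then $\Lambda=0$ if $W$ is dense in the simplex, and $\Lambda\ge1/2$ otherwise.*

*(c) The learners $1-\exp(-\gamma\cdot y)$, $\gamma\ge0$, have $\Lambda=0$.*

**Proof:** In (a) it suffices to treat the class of all such learners. All three classes are then shift-closed. Observe that Eq. 3 fails for $K=1$ whenever $h(z)\le h(p)$ for some $z\in Z$.

(a) Take $p=\mathbf 1$, $Z=\{\mathbf 1+e_j:1\le j\le n\}$ and $q=2\cdot\mathbf 1$. If a function attaining the minimum at $p$ ignores ranker $j$, then $h(p+e_j)\le h(p)$.

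(b) If $W$ is dense, every cut is separated by some $\alpha\in W$. The learner $\min\{\alpha\cdot y,\ \min_{z\in Z}\alpha\cdot z\}$ then satisfies Eq. 3.

Otherwise, choose a rational $\alpha^\circ$ in the simplex outside the closure of $W$. Let $b_1,\dots,b_{n-1}$ be integer vectors spanning its orthogonal complement. By compactness, there is a positive integer $C$ with $\max_k|\alpha\cdot b_k|\ge1/C$ on $W$. For large $p$, the set $Z=\{p+\mathbf 1\pm Cb_k\}$ gives a cut, separated by $\alpha^\circ$. Every $\alpha\in W$ has $\alpha\cdot z\le\alpha\cdot p$ for some $z\in Z$. Applying this to an affine piece active at $p$ gives $h(z)\le h(p)$.

(c) Take $\gamma=c\alpha$, where $\alpha$ separates the cut, and let $c\to\infty$. The left side of Eq. 3 is asymptotic to $e^{-c\alpha\cdot p}$, and the right side is of smaller order. ∎

Part (a) applies to MWGR. It continues to apply if each term $\gamma_jy_j$ is replaced by an arbitrary monotonic concave function of as many as $n-1$ ranks.

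## 5. The Worst Case for Minimum Weighted Group Ranks

For MWGR the worst-case loss can be found exactly. It is unchanged if each learner may also transform the individual ranks by monotonic concave functions.

**Theorem 2:** *Let $n\ge2$.*

*(a) There is a consistent sample of $n$ equally weighted pairs, with ranks in $\{1,\dots,6\}$, of which every MWGR ensemble ranks at most one correctly.*

*(b) With larger ranks, the same holds for ensembles of the learners $\min_jg_j(y_j)$, where the $g_j$ are arbitrary nondecreasing concave functions.*

*Both classes therefore have worst-case loss exactly $1-1/n$.*

**Proof:** In both parts the pairs are $(y^k,z^k)$, $1\le k\le n$, with
$$z^k=y^k+2e_k-\mathbf 1.$$
Thus ranker $k$ prefers $y^k$ by one position, and every other ranker prefers $z^k$ by one position. Write $\Delta_k(h)=h(z^k)-h(y^k)$. We show that every learner satisfies
$$\Delta_j(h)+\Delta_k(h)\le0\qquad(j\ne k).\tag{9}$$
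This inequality passes to ensembles. An ensemble that ranks one pair correctly must then strictly reverse all the others. To prove Eq. 9 we may assume, by symmetry, that $\Delta_j(h)>0$.

**Case (a):** Let
$$y^k=(5,\dots,5,5,2,\dots,2),\qquad z^k=(4,\dots,4,6,1,\dots,1),$$
where $y^k$ has $k$ fives and the 6 is in position $k$.

Only the term $\gamma_jy_j$ of Eq. 1 increases from $y^j$ to $z^j$. Since $\Delta_j(h)>0$, this term attains the minimum at $y^j$, and $\Delta_j(h)\le\gamma_j$.

Now move from $y^j$ to $y^k$. If $k>j$, this term is unchanged and no term decreases. If $k<j$, it is multiplied by $2/5$, and every other term is multiplied by $2/5$ or by 1. In either case it still attains the minimum at $y^k$. Hence $\Delta_k(h)\le-\gamma_j$, proving Eq. 9.

For consistency, let $h_k(y)=\min\{3y_k+2y_{k+1},20\}$ for $k<n$, and let $h_n(y)=y_n$. For $k<n$, the function $h_k$ equals 19 at $y^k$. It equals 20 at $z^k$ and at both points of every later pair. Also $h_n(y^n)<h_n(z^n)$. Lemma 1 applies.

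**Case (b):** Let $s_k=(5n)^k$ and $y^k=2\cdot\mathbf 1+s_ke_k$. As before, $\Delta_j(h)>0$ implies that $g_j$ attains the minimum at $y^j$. Thus
$$g_j(2)\le g_j(2+s_j)\le g_i(2)\qquad(i\ne j),$$
and so $h(y^k)=g_j(2)$. By concavity of $g_j$,
$$\Delta_k(h)\le g_j(1)-g_j(2)\le g_j(2+s_j)-g_j(3+s_j)\le-\Delta_j(h).$$

For consistency, let $\ell_k(y)=ny_k+\sum_{i>k}y_i$. Then
$$\ell_k(z^k)-\ell_k(y^k)=k,\qquad\ell_k(y^k)<n(s_k+4)\le s_{k+1},$$
while $\ell_k\ge s_{k+1}$ at both points of every later pair. Lemma 1 applies to the functions $\min\{\ell_k,s_{k+1}\}$.

In both cases the matching upper bound is Eq. 2. ∎

The sample in (a) is easy for the binary learners of Freund et al. (2003). The ensemble $\sum_jI[y_j>5]$ has positive weights and zero loss. Replacing binary learners by MWGR can thus raise the best attainable loss from 0 to $1-1/n$, even on a consistent sample.

## 6. Recognition Problems

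The samples above specify only selected pairs. A recognition problem has more structure. A *query* consists of $n$ permutations of the same $N$ classes, one of which is correct, and the correct class is compared with all the others.

We measure performance by the average rank of the correct class, as in the face recognition experiments of Melnik et al. (2007), but without truncating ranks. Ties count against the correct class. The average rank is then $1+(N-1)L_D(H)$, where $D$ pairs the correct class of a random query with a uniformly chosen wrong class.

If a monotonic function always ranks the correct class strictly first, the argument for Eq. 2 gives a single ranker with average rank at most $N-(N-1)/n$. The next theorem shows that MWGR can improve this guaranteed distance from last place by at most a constant factor.

**Theorem 3:** *Let $n\ge4$, $N\ge22$ and $Q=\lfloor n/2\rfloor$. There is a distribution of queries for which the monotonic concave function*
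$$G(y)=\min_{1\le i\le Q}(y_{2i-1}+y_{2i})$$
*always ranks the correct class strictly first, while every MWGR ensemble gives it average rank at least*
$$1+(N-1)\max\Bigl\{\frac1{32},\ 1-\frac7Q\Bigr\}.$$

**Proof:** If $n$ is odd, let the last ranker copy the first. Every MWGR learner then reduces to one on $2Q$ rankers, so we may assume $n=2Q$. Group the rankers into blocks $B_i=\{2i-1,2i\}$. Put $a=\lfloor(N-1)/2\rfloor$ and $b=\lceil(N-1)/4\rceil$. Since $N\ge22$,
$$\frac{N-b}{N-a}\ge\frac{3N-2}{2N+4}\ge\frac43.\tag{10}$$
In particular $b<a$.

**Step 1: The queries.** Independently in each block, the first ranker orders the $N-1$ wrong classes uniformly at random, and the second ranker uses the reverse order. Choose a block $k$ uniformly and independently of these orders. Insert the correct class at position $a$ in the two lists of block $k$, and at position $N$ in all other lists.

Every wrong class has rank sum at least $N$ in every block. The correct class has rank sum $2a<N$ in block $k$. Hence $G$ ranks it strictly first.

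**Step 2: The advantage of a class.** Fix an ensemble $H=\sum_tw_th_t$, with coefficients $\gamma_{tj}$. Let $\kappa_t=h_t(N\mathbf 1)$, so that $\kappa_t\le\gamma_{tj}N$ for all $j$. The *advantage* of a class with rank vector $y$ is
$$H(N\mathbf 1)-H(y)=\sum_tw_t\max_j(\kappa_t-\gamma_{tj}y_j)_+.$$
When block $k$ is chosen, the correct class has advantage
$$d_k=\sum_tw_t\max_{j\in B_k}(\kappa_t-\gamma_{tj}a)_+.$$
Renumber the blocks so that $d_1\ge\dots\ge d_Q$. For a set $S$ of rankers, define
$$F(S)=\sum_tw_t\max_{j\in S}(\kappa_t-\gamma_{tj}b)_+,\qquad F(\emptyset)=0.$$
This set function is nondecreasing and submodular, being a positive combination of maxima. The identity
$$(N-a)(\kappa-\gamma b)-(N-b)(\kappa-\gamma a)=(a-b)(\gamma N-\kappa),$$
together with Eq. 10, gives $F(B_i)\ge\frac43d_i$.

**Step 3: Exposing the blocks.** Fix a wrong class. Let $S_i$ be the set of rankers in the first $i$ blocks that give it rank at most $b$, with $S_0=\emptyset$. Since $b<a$, these sets do not depend on $k$. The advantage of the class is at least $F(S_Q)$.

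By submodularity,
$$\sum_{j\in B_i}F(S_{i-1}\cup\{j\})\ge F(S_{i-1}\cup B_i)+F(S_{i-1})\ge\tfrac43d_i+F(S_{i-1}).$$
We can therefore choose $j_i\in B_i$, depending only on the earlier blocks, with
$$F(S_{i-1}\cup\{j_i\})\ge\tfrac23d_i+\tfrac12F(S_{i-1}).$$
Call block $i$ a *success* if $j_i\in S_i$. Given the earlier blocks, this has probability $b/(N-1)\ge1/4$. The successes are thus independent trials, and they are independent of $k$.

If there are successes at $i<i'\le k$, then $F(S_i)\ge\frac23d_i$, and
$$F(S_Q)\ge F(S_{i'})\ge\tfrac23d_{i'}+\tfrac13d_i\ge d_k.$$
So two successes among the first $k$ blocks make $H$ rank the wrong class at least as well as the correct one.

This event has probability at least $\frac{Q-1}{Q}\cdot\frac1{16}\ge\frac1{32}$. In an infinite sequence of such trials, the time $\tau$ of the second success has mean at most 8. The event therefore fails with probability at most $\mathbb E(\tau-1)/Q\le7/Q$. Summing over the $N-1$ wrong classes proves the theorem. ∎

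Breaking ties by one of the rankers does not avoid this bound. It amounts to adding a small multiple of that ranker to $H$, which gives another MWGR ensemble with no ties.

## 7. Discussion

Imposing concavity on the weak learners can be a much stronger restriction than imposing it on the ranking function. A shift-closed class of monotonic concave learners either fits every consistent sample or guarantees no advantage over chance. For MWGR, unlimited boosting with positive weights has the same worst-case loss as selecting one ranker. Improvements to the training of its coefficients, or to the selection of its learners, cannot change this.

These are worst-case statements, and they are compatible with the good performance that Melnik et al. (2007) report on the FERET and TREC data. They also indicate which changes to the learner remove the obstruction. For example, the exponential learner of Corollary 1 has $n$ parameters and values in $[0,1]$, as MWGR does, and its ensembles fit every consistent sample. We make no claim about the number of iterations this takes or about generalization.

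For two rankers, the smallest nonzero worst-case loss of a shift-closed class is exactly 1/2. For three or more rankers we have not determined it. Theorem 1 and Appendix A place it between 1/2 and 2/3.

## Appendix A.

We give two examples concerning the hypothesis and the constant in Theorem 1.

**Shift closure cannot be dropped.** Let $n\ge4$, and let $\mathcal F$ consist of all monotonic concave $h$ with
$$\sum_{j<n}h(\mathbf 1+e_j)\le(n-1)\,h(\mathbf 1+e_n).$$
The $n-1$ pairs $(\mathbf 1+e_n,\mathbf 1+e_j)$, $j<n$, are ranked correctly by $\sum_{j<n}y_j$, but no ensemble ranks them all correctly. Hence $\Lambda(\mathcal F)\ge1/(n-1)$.

Conversely, let a monotonic concave $G$ have zero loss on $D$. For $j<n$, the function
$$g_j(y)=\min\Bigl\{(y_j-1)+2\sum_{i\ne j}(y_i-1),\ 2\Bigr\}$$
equals 0 at $\mathbf 1$, equals 1 at $\mathbf 1+e_j$, and equals 2 at every other rank vector. Thus $G+Cg_j\in\mathcal F$ for large $C$. No pair of $D$ has $z=\mathbf 1$, so this function can err only on pairs with $z=\mathbf 1+e_j$. For some $j$ these pairs have weight at most $1/(n-1)$. Therefore $\Lambda(\mathcal F)=1/(n-1)$, which lies strictly between 0 and 1/2.

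**The constant 1/2 cannot be raised above 2/3.** Fix a large integer $C$. Call a probability vector $\alpha$ *allowed* if $\max_j\alpha_j-\min_j\alpha_j\ge1/C$. The class of Corollary 1(b) built on the allowed vectors is shift-closed and has $\Lambda\ge1/2$. We show that $\Lambda\le2/3+o(1)$ as $C\to\infty$ with $n$ fixed.

Let a monotonic concave $G$ have zero loss on $D$. For a pair $(y,z)$, let $Z_y$ be the set of sample points with $G$ value larger than $G(y)$. As in the proof of sufficiency, some probability vector $\alpha$ strictly separates $y$ from $Z_y$. Call the pair *easy* if an allowed vector does so, and let $\beta$ be the weight of the easy pairs.

For each easy pair, cap the allowed linear function at its minimum on $Z_y$. List these learners in nondecreasing order of $G(y)$. For an easy pair $(y,z)$, every learner up to and including its own is at its cap at $z$. Lemma 1 therefore gives an ensemble that ranks all easy pairs correctly.

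For any other pair, write $z-y=c\mathbf 1+\zeta$ with $\zeta\perp\mathbf 1$. Its separating vector is within $1/C$ of $\mathbf 1/n$ in each component, so $c>-\sqrt n\,\|\zeta\|_2/C$. Choose a unit vector $\omega\perp\mathbf 1$ uniformly at random. The vector $(\mathbf 1+\omega)/n$ is allowed when $C\ge n^{3/2}$, and its linear function ranks the pair correctly whenever
$$\omega\cdot\zeta\ge n^{3/2}\|\zeta\|_2/C.$$
This has probability at least $1/2-o(1)$, uniformly over pairs. Some ensemble therefore ranks correctly a set of pairs of weight at least
$$\max\bigl\{\beta,\ (1-\beta)(1/2-o(1))\bigr\}\ge1/3-o(1).$$

## References

S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review*, 8:67–77, 1967.

N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *TheoretiCS*, 2, 2023.

C. P. Chambers and F. Echenique. Supermodularity and preferences. *Journal of Economic Theory*, 144:1004–1014, 2009.

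J. S. Chipman. An empirical implication of Auspitz–Lieben–Edgeworth–Pareto complementarity. *Journal of Economic Theory*, 14:228–231, 1977.

B. de Finetti. Sulle stratificazioni convesse. *Annali di Matematica Pura ed Applicata*, 30:173–183, 1949.

W. Fenchel. *Convex Cones, Sets, and Functions*. Lecture notes, Princeton University, 1953.

Y. Freund, R. Iyer, R. E. Schapire, and Y. Singer. An efficient boosting algorithm for combining preferences. *Journal of Machine Learning Research*, 4:933–969, 2003.

Y. Kannai. Concavifiability and constructions of concave utility functions. *Journal of Mathematical Economics*, 4:1–56, 1977.

Y. Kannai. Remarks concerning concave utility functions on finite sets. *Economic Theory*, 26:333–344, 2005.

O. Melnik, Y. Vardi, and C.-H. Zhang. Concave learners for Rankboost. *Journal of Machine Learning Research*, 8:791–812, 2007.

J. K.-H. Quah. The comparative statics of constrained optimization problems. *Econometrica*, 75:401–431, 2007.

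M. K. Richter and K.-C. Wong. Concave utility on finite sets. *Journal of Economic Theory*, 115:341–357, 2004.

R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5:197–227, 1990.
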